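# Sparse Fourier Transforms of $q$-ary Functions under One-Hot and Unknown Encodings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse Fourier transforms recover the interactions in a function of $q$-ary sequences from few evaluations, once the alphabet has been identified with a group. Alphabets such as the amino acids have no natural group structure. Can a sparse expansion be computed in the one-hot encoding, or without knowing which labeling of the symbols makes the function sparse? Both questions replace the Fourier basis by an overcomplete dictionary of nearly parallel product functions, in which the number of large coefficients is superpolynomial. We prove a Goldreich–Levin theorem for every dictionary whose factors come from a fixed finite set. For any bounded function of length $n$ sequences, our algorithm finds the largest coefficient, up to error $\epsilon$, with $\tilde O(n/\epsilon^4)$ nonadaptive noisy evaluations and $\tilde O(n^2)\,\mathrm{poly}(1/\epsilon)$ computations. It follows that, for fixed $q$, one can compute in polynomial time an expansion with $O(S/\epsilon)$ terms whose squared error is within $\epsilon$ of the best $S$-term Fourier expansion under any labeling. For one-hot encoding the exponent of the polynomial is $O(q\log q)$, which is optimal up to logarithmic factors under the randomized exponential time hypothesis. The algorithm also learns the closest discrete quantum product state in polynomial time, where only quasi-polynomial bounds were known.

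## I. Introduction

Functions of $q$-ary sequences describe how a property of a DNA molecule or protein depends on its sequence. After numbering the symbols by $\mathbb Z_q$, such a function can be expanded as

$$f[\mathbf m]=\sum_{\mathbf k\in\mathbb Z_q^n}F[\mathbf k]\,\omega^{\langle \mathbf m,\mathbf k\rangle},\qquad \omega=e^{2\pi \mathrm i/q}.\tag{1}$$

The $q$-SFT algorithm of Erginbas, Kang, Aghazadeh and Ramchandran [1] computes $F$ from $O(Sn)$ evaluations when it has $S$ nonzero entries in random locations. However, sparsity in (1) depends on the numbering. Renumbering the symbols can turn one term into exponentially many, and the best numbering may differ between positions.

The usual way to avoid a numbering is *one-hot encoding*, which represents a symbol by its indicator vector. As observed in [1], most binary strings then encode no sequence, so the subsampling used by sparse Fourier algorithms cannot be carried out.

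There is a second difficulty. On valid sequences, the Walsh characters of the one-hot code are the products $\prod_i a_i[m_i]$ with $a_i\in\{\pm1\}^q$. Up to sign there are $2^{(q-1)n}$ of them in a space of dimension $q^n$, and their inner products reach $1-2/q$. Parseval's identity no longer limits the number of large coefficients. Even $f\equiv1$ has $\binom nk$ coefficients of magnitude $(1-2/q)^k$. For fixed $q\ge3$, an algorithm that lists the coefficients above $\epsilon$ therefore needs time $n^{\Omega(\log(1/\epsilon))}$. Pooling the Fourier characters of all numberings creates the same problem.

We show that both difficulties can be overcome in polynomial time. The algorithm builds product functions one position at a time, and discards a prefix when it is a combination of other prefixes with small total weight. We call the survivors *peaks*. Our main structural theorem says that their number is polynomial in $1/\epsilon$ and independent of $n$.

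### A. Contribution

The bounds involve one parameter $D$ of the dictionary. It is $O(q\log q)$ for one-hot encoding and $O(q^3\log q)$ for the union of all labelings.

- Every function has at most $(D/\epsilon)^{O(D)}$ peaks of height $\epsilon$ (Theorem 1).
- The largest coefficient of any bounded function can be found to within $\epsilon$ with $\tilde O(nD^5/\epsilon^4)$ nonadaptive noisy queries and $\tilde O(n^2)(D/\epsilon)^{O(D)}$ computations (Theorem 2). No sparsity or random support is assumed.
- Peeling gives an expansion with $O(S/\epsilon)$ terms that competes with the $S$-term Fourier expansions of all labelings at once (Theorem 3). It recovers well-separated sparse expansions term by term (Theorem 4).
- For one-hot encoding, the exponent and the dependence of the sample complexity on $n$ are nearly optimal (Proposition 3).
- Agnostic tomography of discrete product states, including stabilizer product states, takes polynomial time (Theorem 5).

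### B. Related Work

Goldreich and Levin [2] and Kushilevitz and Mansour [3] find the large Walsh coefficients of an arbitrary function. We use the prefix search and the two-query estimator of [3]. Sparse transforms over larger alphabets include $q$-SFT [1], its extension to unequal alphabet sizes [4], and algorithms for worst-case supports in any dimension [5], [6]. All of these fix a group and use the orthogonality of its characters. The transforms in [7], [8] use non-orthogonal bases, which are not overcomplete. Compressed sensing with coherent dictionaries [9] requires computation in the ambient dimension $q^n$.

The closest results concern learning a product state from copies of a quantum state. Let $\tau$ be the optimal fidelity. Grewal, Iyer, Kretschmer and Liang [10] handle stabilizer product states in time $n^{O(1+\log(1/\tau))}/\epsilon^2$. Chen, Gong, Ye and Zhang [11] and Bakshi et al. [12] obtain comparable bounds for any fixed finite set of factors. For stabilizer product states, [11] improves the time to $n^2(1/\tau)^{O(\log(1/\tau))}/\epsilon^2$ and asks whether the quasi-polynomial dependence in its bounds is necessary. To our knowledge, no polynomial bound for general finite sets of factors was known, from either copies or queries.

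Several ingredients have earlier sources. Listing only approximate local maximizers is an idea of [11], where the list has quasi-polynomial size. The packing argument in Lemma 1 appears in [12]. Lemma 3 is related to the entropy bound of Friedgut and Kahn [13]. Theorem 3 uses the Frank–Wolfe method [14], with a coefficient search as its oracle in the manner of [15]. The new ingredients are the pruning rule and the polynomial bound on peaks.

## II. Problem Statement

We write $\langle g,h\rangle=\mathbb E[\overline g h]$, with the expectation over a uniform argument, and $\|g\|^2=\langle g,g\rangle$. Let $\mathcal H_i$ be the space of complex functions on $\mathbb Z_q^i$.

A *local dictionary* is a finite set $\mathcal A\subset\mathcal H_1$ of unit vectors, no two of them proportional. A word $\mathbf a=(a_1,\dots,a_n)\in\mathcal A^n$ defines an *atom* and a *coefficient*:

$$\chi_{\mathbf a}[\mathbf m]=\prod_{i=1}^n a_i[m_i],\qquad F[\mathbf a]=\langle\chi_{\mathbf a},f\rangle .$$

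We call $\mathcal A$ *flat* if $|a[s]|=1$ for all $a\in\mathcal A$ and $s\in\mathbb Z_q$.

As in [1], a query at $\mathbf m$ returns $f[\mathbf m]+v$, with independent noise $v\sim\mathcal{CN}(0,\sigma^2)$. Arithmetic operations have unit cost, and $\epsilon,\delta\in(0,1/2]$. The basic task is to find a word $\hat{\mathbf a}$ with

$$|F[\hat{\mathbf a}]|\ \ge\ \max_{\mathbf a\in\mathcal A^n}|F[\mathbf a]|-\epsilon.\tag{2}$$

**Assumption 1.** The integer $D\ge3$ satisfies $q|\mathcal A|\le e^D$ and

$$\sum_{a\in\mathcal A\setminus\{b\}}|\langle a,b\rangle|^D\le \frac1D\qquad\text{for every }b\in\mathcal A.\tag{3}$$

Every local dictionary satisfies this for large enough $D$. We put $\gamma=(\ln D)/(2D)$. Then (3) gives

$$|\langle a,b\rangle|\le D^{-1/D}\le1-\gamma\qquad(a\ne b).\tag{4}$$

**Assumption 2.** We have $|f[\mathbf m]|\le1$ for all $\mathbf m$, and $\sigma=O(1)$.

Our main examples are the flat dictionaries

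$$\mathcal A_r=\{a:\ a[0]=1,\ a[s]^r=1\text{ for all }s\in\mathbb Z_q\}.$$

Up to sign, the atoms of $\mathcal A_2$ are the one-hot Walsh characters. Up to phase, the atoms of $\mathcal A_q$ include $\prod_i\omega^{k_i\pi_i(m_i)}$ for every $\mathbf k$ and all permutations $\pi_1,\dots,\pi_n$ of the alphabet.

**Proposition 1.** *For $q,r\ge2$, the dictionary $\mathcal A_r$ satisfies Assumption 1 with $D=\lceil2qr^2\ln(qr)\rceil$.*

*Proof.* See Appendix A.

## III. Algorithm: Noiseless

We first describe the search as if the inner products it needs were known exactly. Section IV estimates them from queries.

### A. Prefixes and Bins

Split a sequence into a prefix $\mathbf x\in\mathbb Z_q^i$ and a suffix $\mathbf y\in\mathbb Z_q^{n-i}$. Define the linear map $M_i:\mathcal H_i\to\mathcal H_{n-i}$ by

$$(M_ig)[\mathbf y]=\langle f[\cdot,\mathbf y],g\rangle .$$

Its Hilbert–Schmidt norm is $\|M_i\|_{\rm HS}=\|f\|$. The *bin* of a word $\mathbf a\in\mathcal A^i$ is the vector $U_{\mathbf a}=M_i\chi_{\mathbf a}$. It determines the coefficients of all extensions of $\mathbf a$. For $i=n$ it is the scalar $\overline{F[\mathbf a]}$. The algorithm uses bins only through their Gram matrix

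$$G_i[\mathbf a,\mathbf c]=\langle U_{\mathbf a},U_{\mathbf c}\rangle .$$

### B. Peak Detection

Let $M$ be a linear map from $\mathcal H_i$ to a finite-dimensional Hilbert space. A word $\mathbf a\in\mathcal A^i$ is an *$\eta$-peak* of $M$ if some unit vector $z$, called a witness, satisfies

$$|\langle z,M\chi_{\mathbf a}\rangle|\ \ge\ \max\Big\{\eta,\ \big(1-\tfrac\gamma4\big)\max_{\mathbf c\in\mathcal A^i}|\langle z,M\chi_{\mathbf c}\rangle|\Big\}.\tag{5}$$

The peak is *exact* if (5) holds with $1$ in place of $1-\gamma/4$. Different peaks may have different witnesses.

**Theorem 1 (Number of Peaks).** *There is an absolute constant $C_0$ with the following property. Under Assumption 1, for every length $i$ and every $0<\eta\le1$, a map $M$ with $\|M\|_{\rm HS}\le1$ has at most $(D/\eta)^{C_0D}$ $\eta$-peaks.*

*Proof.* See Appendix B.

The proof has three steps. First, every peak differs from one of a few center words on a small set $K$ of positions. Second, maximality forces the energy of $M$ to be spread across $K$: for every ordering of $K$, noticeable energy lies on subsets that contain a fixed fraction of each initial segment. Third, a counting argument shows that few sets $K$ have this property.

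To detect peaks within a candidate set $\mathcal C_i\subseteq\mathcal A^i$, we give each $\mathbf a\in\mathcal C_i$ the score

$$s(\mathbf a)=\min_{\lambda\in\mathbb C^{\mathcal C_i}}\Big\{\|\lambda\|_1+\frac1\epsilon\sqrt{(\mathbf e_{\mathbf a}-\lambda)^*G_i(\mathbf e_{\mathbf a}-\lambda)}\Big\}.\tag{6}$$

Here $\mathbf e_{\mathbf a}$ is a standard basis vector, and the square root equals $\|U_{\mathbf a}-\sum_{\mathbf c}\lambda_{\mathbf c}U_{\mathbf c}\|$. This is a convex program with value at most $1$. A smaller value certifies that $\mathbf a$ is not an exact $\epsilon$-peak.

### C. Sweep Decoder

Put $T=(2D/\epsilon)^{C_0D}$ and $\xi=(\gamma\epsilon/64)^2$.

**Algorithm 1: Peak Sweep**

1. Let $\mathcal L_0$ contain only the empty word.
2. For $i=1,\dots,n$:
   - Set $\mathcal C_i=\mathcal L_{i-1}\times\mathcal A$.
   - Obtain a positive semidefinite estimate $\hat G_i$ of $G_i$ on $\mathcal C_i\times\mathcal C_i$.
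   - For each $\mathbf a\in\mathcal C_i$, solve (6) with $\hat G_i$ in place of $G_i$, to within $\gamma/32$. Call the result $\hat s(\mathbf a)$.
   - Set $\mathcal L_i=\{\mathbf a\in\mathcal C_i:\hat s(\mathbf a)\ge1-\gamma/8\}$.
   - If $\mathcal L_i$ is empty or $|\mathcal L_i|>T$, return an arbitrary word of length $n$.
3. Return the word $\hat{\mathbf a}\in\mathcal L_n$ that maximizes $\hat G_n[\hat{\mathbf a},\hat{\mathbf a}]$.

**Proposition 2 (Sweep Decoder Performance).** *Suppose Assumption 1 holds, $\|f\|\le1$, and every $\hat G_i$ is entrywise within $\xi$ of $G_i$. At each level reached, $\mathcal L_i$ contains every exact $\epsilon$-peak of $M_i$ and consists of $(\epsilon/2)$-peaks, so $|\mathcal L_i|\le T$. If $M_n$ has an exact $\epsilon$-peak, the algorithm reaches Step 3. In all cases the output satisfies (2).*

*Proof.* See Appendix C.

The tolerance $\xi$ does not depend on $n$. No exact peak is ever discarded, so errors do not accumulate along the sweep.

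## IV. Algorithm: Noise Robust

### A. Robust Peak Detection

At level $i$, draw independent uniform $\mathbf x,\mathbf x'\in\mathbb Z_q^i$ and $\mathbf y\in\mathbb Z_q^{n-i}$. Let $Z$ and $Z'$ be the oracle's answers at $(\mathbf x,\mathbf y)$ and $(\mathbf x',\mathbf y)$. Then

$$Y_{\mathbf a,\mathbf c}=\overline{\chi_{\mathbf a}[\mathbf x]}\;Z\;\chi_{\mathbf c}[\mathbf x']\;\overline{Z'}\tag{7}$$

is an unbiased estimate of $G_i[\mathbf a,\mathbf c]$. The same queries serve all pairs of candidates. They are valid $q$-ary sequences and can be chosen in advance.

**Theorem 2 (Robust Sweep Decoder Performance).** *Under Assumptions 1 and 2, Algorithm 1 can be implemented so that it returns a word satisfying (2) with probability at least $1-\delta$. It uses*

$$O\Big(\frac{nD^5}{\epsilon^4}\log\frac{nD}{\epsilon\delta}\Big)$$

*nonadaptive queries and $n^2\log(n/\delta)\,(D/\epsilon)^{O(D)}$ computations.*

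*Proof.* See Appendix D.

For $\mathcal A_2$ and $\mathcal A_q$, the number of queries is polynomial in $q$ as well.

### B. Peeling Decoder

To compute an expansion, we repeatedly find the largest coefficient of the residual and update the current approximation.

**Theorem 3 (Sparse Approximation).** *Let $\mathcal A$ be flat, let Assumptions 1 and 2 hold, and let $L\ge1$. With probability at least $1-\delta$, one can compute a combination $g$ of at most $\lceil32L^2/\epsilon\rceil$ atoms such that*

$$\|f-g\|^2\le\min_{\|c\|_1\le L}\Big\|f-\sum_{\mathbf a}c_{\mathbf a}\chi_{\mathbf a}\Big\|^2+\epsilon .$$

*This takes $n\log(n/\delta)\,(DL/\epsilon)^{O(1)}$ nonadaptive queries and $n^2\log(n/\delta)\,(DL/\epsilon)^{O(D)}$ computations.*

*In particular, take $\mathcal A=\mathcal A_q$ and $L=\sqrt S$. Then $g$ has at most $\lceil32S/\epsilon\rceil$ terms, and $\|f-g\|^2\le\|f-h\|^2+\epsilon$ for every $h$ that has an $S$-sparse Fourier transform under some labeling of the symbols at each position.*

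*Proof.* See Appendix E.

Expansions in an overcomplete dictionary are not unique. When the terms are well separated, peeling identifies the terms themselves.

**Theorem 4 (Support Recovery).** *Let $\mathcal A$ be flat and let Assumptions 1 and 2 hold. Suppose $f=\sum_{\mathbf a\in\mathcal S}c_{\mathbf a}\chi_{\mathbf a}$, where $\|c\|_1\le1$ and every $|c_{\mathbf a}|\ge\epsilon$. Suppose any two words of $\mathcal S$ differ in at least*

$$d=\frac2\gamma\ln\frac{16}{\gamma\epsilon}=O\big(D\log(1/\epsilon)\big)$$

*positions. Given $S=|\mathcal S|$, one can recover $\mathcal S$ exactly, and each $c_{\mathbf a}$ to within $\gamma\epsilon/8$, with probability at least $1-\delta$. The cost is that of Theorem 3 with $L=1$.*

*Proof.* See Appendix F.

This covers the noisy random-support model of [1] after an unknown relabeling at every position. In that model all coefficients have equal magnitude, so we may rescale to $\epsilon=1/S$. Two random frequencies differ in at least $n/4$ positions except with probability $e^{-n/8}$. The separation condition therefore holds with high probability for fixed $q$ and $S\le e^{c_qn}$, for some $c_q>0$. The cost is polynomial in $S$, whereas $q$-SFT, which is given the labeling, is linear in $S$.

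## V. Lower Bounds and Quantum States

The next proposition shows how much room is left in Theorems 1 and 2 for one-hot encoding, where $D=O(q\log q)$.

**Proposition 3.** *Let $\mathcal A=\mathcal A_2$ and $q\ge3$.*

1. *For fixed $q$ and arbitrarily small $\eta$, there is a map $M$ with $\|M\|_{\rm HS}=1$ that has $\Omega(\eta^{-(q-1)})$ exact $\eta$-peaks.*
2. *Under the randomized exponential time hypothesis, (2) cannot be achieved with probability $2/3$ in time $\mathrm{poly}(n)\,(q/\epsilon)^{o(q/\log q)}$.*
3. *For $\epsilon<2/q$, achieving (2) with probability $2/3$ requires $\Omega(qn)$ queries.*

*Proof.* See Appendix G.

Algorithm 1 uses only Gram matrices, and these can also be estimated from copies of a quantum state.

**Theorem 5 (Discrete Product States).** *Let Assumption 1 hold, and let $\varrho$ be an arbitrary mixed state of $n$ qudits of dimension $q$. Suppose $\max_{\mathbf a}\langle\chi_{\mathbf a},\varrho\chi_{\mathbf a}\rangle\ge\tau$ for a given $\tau\in(0,1/2]$. With probability at least $1-\delta$, a quantum algorithm finds a word whose fidelity with $\varrho$ is within $\epsilon$ of this maximum. Its copy and time complexity is*

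$$\mathrm{poly}(n)\,(D/\tau)^{O(D)}\,\epsilon^{-2}\log(1/\delta).$$

*Proof.* See Appendix H.

The six single-qubit stabilizer states satisfy Assumption 1 with $D=11$, since $4\cdot2^{-11/2}<1/11$. Theorem 5 thus answers the question in [11, Section 1.3] for stabilizer product states and for every other fixed discrete product class.

## VI. Conclusion and Future Work

For a fixed alphabet, sparse expansions can be computed in polynomial time without an orthogonal basis or a known labeling. The bound on peaks plays the role that Parseval's identity plays in the classical algorithms.

Several questions remain. The constants in our exponents are large, and we have not tested the algorithm numerically. Its cost is governed by the lists it actually keeps, so it would be useful to measure their sizes on biological data. Theorem 3 has additive error and needs an $\ell_1$ bound, and we do not know whether a relative-error guarantee is possible. It is also open whether the setting of Theorem 4 admits a cost nearly linear in $S$.

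## Appendix

### A. Proof of Proposition 1

The set $\mathcal A_r$ is a group under pointwise multiplication, so it suffices to check (3) for $b\equiv1$. For $a\ne b$, let $j\ge1$ be the number of symbols at which $a$ differs from its most common value.

Two independent symbols $s,s'$ receive different values with probability at least $j/q$. Distinct $r$th roots of unity are at distance at least $4/r$. Hence

$$1-|\mathbb Ea|^2=\tfrac12\mathbb E|a[s]-a[s']|^2\ge\frac{8j}{qr^2},$$

and $|\mathbb Ea|^D\le e^{-4jD/(qr^2)}\le(qr)^{-8j}$.

The exceptional symbols and their ratios to the common value determine $a$, so at most $(qr)^j$ vectors have a given $j$. The sum in (3) is therefore at most $2(qr)^{-7}$. This is at most $1/D$, because $D\le3(qr)^3$ and $qr\ge4$. Finally, $q|\mathcal A_r|=qr^{q-1}\le e^D$. ∎

### B. Proof of Theorem 1

In this appendix $n$ denotes the length of the words. Put $\alpha=1/(48D)$. Since $4/\gamma\le8D\le D^3$, we have

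$$\alpha\ln(4/\gamma)\le\gamma/8.\tag{8}$$

**Lemma 1 (Centers).** *There is a set $\mathcal B$ of at most $2/\eta^2$ words such that every $\eta$-peak $\mathbf a$ has $|\langle\chi_{\mathbf a},\chi_{\mathbf b}\rangle|>\eta^2/2$ for some $\mathbf b\in\mathcal B$.*

*Proof.* Let $\mathcal B$ be a maximal set of peaks whose atoms have pairwise inner products of magnitude at most $\eta^2/2$. Maximality gives the covering property. Every peak has $\|M\chi_{\mathbf b}\|\ge\eta$. The Gram matrix of the atoms in $\mathcal B$ has operator norm at most $1+|\mathcal B|\eta^2/2$, so

$$|\mathcal B|\eta^2\le\operatorname{tr}\Big(M^*M\sum_{\mathbf b\in\mathcal B}\chi_{\mathbf b}\chi_{\mathbf b}^*\Big)\le1+|\mathcal B|\eta^2/2 .$$

Rearranging gives $|\mathcal B|\le2/\eta^2$. ∎

Fix a center $\mathbf b$. Let $P_i$ be the orthogonal projection onto $b_i$ in the $i$th tensor factor of $\mathcal H_n$, and let $Q_i=I-P_i$. For $E\subseteq[n]$ define

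$$\Pi_E=\prod_{i\in E}Q_i\prod_{i\notin E}P_i,\qquad w(E)=\|M\Pi_E\|_{\rm HS}^2 .$$

The $\Pi_E$ are mutually orthogonal projections that sum to $I$. Thus $\sum_Ew(E)\le1$. The weights $w$ depend only on $M$ and $\mathbf b$.

Given an ordering of a set $K\subseteq[n]$, write $K_m$ for its first $m$ elements. Call $E\subseteq K$ *dense* for this ordering if

$$|E\cap K_m|>\alpha m\qquad\text{for all }1\le m\le|K|.$$

**Lemma 2 (Energy on Dense Subsets).** *Let $\mathbf a\ne\mathbf b$ be an $\eta$-peak and let $K=\{i:a_i\ne b_i\}$. For every ordering of $K$,*

$$\sum_{E\subseteq K\text{ dense}}w(E)\ge(\gamma\eta/4)^2 .$$

*Proof.* For $i\notin K$ we have $Q_i\chi_{\mathbf a}=0$. Hence $\chi_{\mathbf a}=\sum_{E\subseteq K}\Pi_E\chi_{\mathbf a}$. Write this sum as $u+v$, where $u$ collects the dense sets and $v$ the others. We claim that $v$ is a combination of atoms whose coefficients have $\ell_1$ norm at most $1-\gamma/2$.

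For a set $E$ that is not dense, let $m$ be the least index with $|E\cap K_m|\le\alpha m$, and let $E'=E\cap K_m$. Whether $m$ is this least index depends only on $E'$. The terms with a given pair $(m,E')$ therefore sum to

$$\prod_{i\in E'}Q_i\prod_{i\in K_m\setminus E'}P_i\;\chi_{\mathbf a}.\tag{9}$$

At a position $i\in K$, the operator $P_i$ replaces $a_i$ by $\langle b_i,a_i\rangle b_i$, and $Q_i$ replaces it by $a_i-\langle b_i,a_i\rangle b_i$. By (4), expression (9) is a combination of atoms with $\ell_1$ norm at most $2^{|E'|}(1-\gamma)^{m-|E'|}$.

For $m=1$, the only possibility is $E'=\emptyset$, which contributes at most $1-\gamma$.

For $m\ge2$, the set $E'$ contains the first element of $K$. Thus $1\le|E'|\le\alpha m$, which forces $m\ge1/\alpha$. The total contribution of such an $m$ is at most

$$\sum_{j\le\alpha m}\binom mj2^j(1-\gamma)^{m-j}\le\Big(\frac4\gamma\Big)^{\alpha m}\Big(1-\frac\gamma2\Big)^m\le e^{-\gamma m/4}.$$

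The first inequality uses $2^j=(4/\gamma)^j(\gamma/2)^j$ and the binomial theorem. The second uses (8). By (8) again,

$$\sum_{m\ge1/\alpha}e^{-\gamma m/4}\le\frac8\gamma\,e^{-\gamma/(4\alpha)}\le\frac8\gamma\Big(\frac\gamma4\Big)^2=\frac\gamma2 .$$

Adding the contribution of $m=1$ proves the claim.

Now let $z$ be a witness for $\mathbf a$, and put $V=|\langle z,M\chi_{\mathbf a}\rangle|\ge\eta$. By (5) and the claim,

$$|\langle z,Mv\rangle|\le\frac{1-\gamma/2}{1-\gamma/4}\,V\le\Big(1-\frac\gamma4\Big)V .$$

Consequently

$$\frac{\gamma\eta}4\le|\langle z,Mu\rangle|\le\sum_{E\text{ dense}}\sqrt{w(E)}\,\|\Pi_E\chi_{\mathbf a}\|\le\Big(\sum_{E\text{ dense}}w(E)\Big)^{1/2}.$$

The last step is Cauchy–Schwarz with $\sum_E\|\Pi_E\chi_{\mathbf a}\|^2=1$. ∎

**Lemma 3 (Counting).** *Let $w\ge0$ be weights on the subsets of $[n]$ with total at most $1$. Let $\mathcal F$ be a family of $k$-element subsets of $[n]$, where $k\ge1$. Suppose that for every $K\in\mathcal F$ and every ordering of $K$, the dense subsets have total weight at least $\beta>0$. Then, with $t=\lceil\alpha k\rceil$,*

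$$|\mathcal F|^{\alpha}\le\beta^{-1}\binom kt^2 .$$

*Proof.* Let $N=|\mathcal F|\ge1$, and write each $K\in\mathcal F$ as $i_1<\dots<i_k$. Among the members of $\mathcal F$ that begin with $i_1,\dots,i_{j-1}$, let $p_j(K)$ be the fraction whose next element is $i_j$. Then $\prod_jp_j(K)=1/N$. For $J\subseteq[k]$ write $K(J)=\{i_j:j\in J\}$.

For a $t$-element set $R$, define

$$W(R)=\sum_{E\supseteq R,\ |E|\le k}w(E).$$

Each $E$ is counted for at most $\binom kt$ sets $R$, so $\sum_RW(R)\le\binom kt$.

Fix $K\in\mathcal F$. Give $i_j$ the cost $-\ln p_j(K)$, so that the total cost is $\ln N$. Order $K$ by decreasing cost, and call the ordered costs $\kappa_1\ge\dots\ge\kappa_k\ge\kappa_{k+1}=0$.

A set $E$ that is dense for this ordering has at least $t$ elements. Let $R$ consist of its first $t$ elements. Then $|R\cap K_m|=\min\{t,|E\cap K_m|\}\ge\alpha m$ for every $m$. The cost of $R$ is therefore

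$$\sum_{m=1}^k(\kappa_m-\kappa_{m+1})\,|R\cap K_m|\ \ge\ \alpha\sum_{m=1}^k\kappa_m=\alpha\ln N .$$

Writing $R=K(J)$, this says that

$$\prod_{j\notin J}p_j(K)\ge N^{\alpha-1}.$$

Every dense $E$ contains such an $R$, and the dense sets have total weight at least $\beta$. Hence

$$\beta N^{\alpha-1}\le\sum_{|J|=t}W(K(J))\prod_{j\notin J}p_j(K).\tag{10}$$

For fixed $J$ and $R$, we also have

$$\sum_{K\in\mathcal F:\ K(J)=R}\ \prod_{j\notin J}p_j(K)\le1.\tag{11}$$

To see this, generate $i_1,i_2,\dots$ in order. For $j\in J$, take the value prescribed by $R$. For $j\notin J$, sample $i_j$ from its conditional distribution in a uniform member of $\mathcal F$ with the current prefix. Stop if the prefix has no extension in $\mathcal F$. Each summand in (11) is the probability that this process produces the corresponding $K$.

Summing (10) over $K\in\mathcal F$ and applying (11) gives

$$\beta N^\alpha\le\sum_{|J|=t}\sum_RW(R)\le\binom kt^2,$$

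as required. ∎

*Proof of Theorem 1.* By Lemma 1, it suffices to count the peaks $\mathbf a$ with $|\langle\chi_{\mathbf a},\chi_{\mathbf b}\rangle|>\eta^2/2$ for one center $\mathbf b$. By (4), the set $K=\{i:a_i\ne b_i\}$ has size

$$k\le k_0:=\gamma^{-1}\ln(2/\eta^2).$$

For a fixed $K$, condition (3) shows that the sum of $|\langle\chi_{\mathbf a},\chi_{\mathbf b}\rangle|^D$ over the words with difference set $K$ is at most $D^{-k}\le1$. Hence at most $(2/\eta^2)^D$ of the peaks under consideration have this $K$.

For each $1\le k\le k_0$, apply Lemmas 2 and 3 to the family of difference sets of size $k$, with $\beta=(\gamma\eta/4)^2$. We have $\binom kt\le(e/\alpha)^{\alpha k+1}$, $e/\alpha\le D^6$ and $4/\gamma\le D^3$. The number of these sets is thus at most

$$\Big(\frac e\alpha\Big)^{2k+2/\alpha}\Big(\frac4{\gamma\eta}\Big)^{2/\alpha}\le D^{12k_0}\,D^{576D}\Big(\frac{D^3}\eta\Big)^{96D}.$$

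Since $\gamma=(\ln D)/(2D)$, the first factor on the right equals $(2/\eta^2)^{24D}$. There is one further difference set, the empty set.

Multiplying the number of centers, the number of sizes $k$, the number of sets of each size, and the number of words for each set gives $(D/\eta)^{O(D)}$. ∎

### C. Proof of Proposition 2

In this proof, "exact peak" means exact $\epsilon$-peak.

*Prefixes of exact peaks are exact peaks.* Suppose $\mathbf a'a\in\mathcal A^i$ is an exact peak of $M_i$ with witness $z$. The vector $z'[s,\mathbf y]=\overline{a[s]}\,z[\mathbf y]$ has norm one, and

$$\langle z',U_{\mathbf c}\rangle=\langle z,U_{\mathbf ca}\rangle\qquad\text{for all }\mathbf c\in\mathcal A^{i-1}.$$

Thus $\mathbf a'$ is an exact peak of $M_{i-1}$ with witness $z'$.

*Dual form of the score.* The function

$$U\mapsto\min_\lambda\Big\{\|\lambda\|_1+\epsilon^{-1}\Big\|U-\sum_{\mathbf c\in\mathcal C_i}\lambda_{\mathbf c}U_{\mathbf c}\Big\|\Big\}$$

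is a norm. Its unit ball is the absolutely convex hull of the candidate bins and the ball of radius $\epsilon$. Its dual norm at $z$ is therefore $\max\{\epsilon\|z\|,\max_{\mathbf c\in\mathcal C_i}|\langle z,U_{\mathbf c}\rangle|\}$. By duality,

$$s(\mathbf a)=\max_{\|z\|=1}\frac{|\langle z,U_{\mathbf a}\rangle|}{\max\{\epsilon,\ \max_{\mathbf c\in\mathcal C_i}|\langle z,U_{\mathbf c}\rangle|\}}.\tag{12}$$

*Stability.* With either $G_i$ or $\hat G_i$, the choice $\lambda=\mathbf e_{\mathbf a}$ has value $1$ in (6). We may therefore restrict to $\|\lambda\|_1\le1$. The two quadratic forms then differ by at most $4\xi$, and their square roots by at most $2\sqrt\xi=\gamma\epsilon/32$. Including the optimization error,

$$|\hat s(\mathbf a)-s(\mathbf a)|\le\gamma/16 .$$

*Induction.* Suppose $\mathcal L_{i-1}$ contains every exact peak of $M_{i-1}$, which is trivial for $i=1$. Then $\mathcal C_i$ contains every exact peak of $M_i$. Each has score $1$ by (12), so each is kept.

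Conversely, a word that is kept has $s(\mathbf a)\ge1-\gamma/4$. Let $z$ attain the maximum in (12). If $\max_{\mathbf c\in\mathcal A^i}|\langle z,U_{\mathbf c}\rangle|\ge\epsilon$, then a maximizing word is an exact peak and lies in $\mathcal C_i$. Otherwise the denominator in (12) is $\epsilon$. In both cases, the denominator is unchanged when $\mathcal C_i$ is replaced by all of $\mathcal A^i$. Hence $\mathbf a$ satisfies (5) with $\eta=\epsilon/2$. Theorem 1 now gives $|\mathcal L_i|\le T$.

*Output.* If $M_n$ has an exact peak, its prefixes keep every list nonempty, so Step 3 is reached. Let $F^*=\max_{\mathbf a}|F[\mathbf a]|$. If $F^*<\epsilon$, every word satisfies (2). Otherwise a maximizer is an exact peak of $M_n$ and belongs to $\mathcal L_n$. Since $G_n[\mathbf a,\mathbf a]=|F[\mathbf a]|^2$, the output has $|F[\hat{\mathbf a}]|^2\ge(F^*)^2-2\xi$. As $\sqrt{2\xi}\le\epsilon$, this implies (2). ∎

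### D. Proof of Theorem 2

The two noise terms in (7) are independent and have mean zero. The prefixes $\mathbf x,\mathbf x'$ are independent, and atoms have norm one. Thus

$$\mathbb EY_{\mathbf a,\mathbf c}=G_i[\mathbf a,\mathbf c],\qquad\mathbb E|Y_{\mathbf a,\mathbf c}|^2\le(1+\sigma^2)^2 .$$

Use a separate batch of $B$ query pairs at each level. The set $\mathcal C_i$ depends only on earlier batches and has at most $T|\mathcal A|$ members. Apply the median-of-means estimator to real and imaginary parts, with

$$B=O\Big(\xi^{-2}\log\frac{nT|\mathcal A|}{\delta}\Big).$$

By a union bound, with probability at least $1-\delta$ all entries at all levels are estimated to within $\xi/4$.

Let $\hat G_i$ be a positive semidefinite matrix that minimizes the largest entrywise distance to these estimates, up to an additive $\xi/4$. Since $G_i$ is positive semidefinite, $\hat G_i$ is within $\xi/2$ of the estimates and hence within $\xi$ of $G_i$. Proposition 2 applies.

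There are $2nB$ queries. Since $\xi^{-2}=O((D/\epsilon)^4)$ and $\log(T|\mathcal A|)=O(D\log(D/\epsilon))$, this is the stated bound. Forming the estimates takes $O(nB|\mathcal C_i|^2)$ operations per level. The convex programs can be restricted to explicit bounded sets and solved by the ellipsoid method [16] in time polynomial in $|\mathcal C_i|$ and $1/\xi$. Summing over the $n$ levels gives the computational bound. ∎

### E. Proof of Theorem 3

Let $h$ attain the minimum in the theorem. Put $\epsilon'=\epsilon/(12L)$ and $g_0=0$. Every iterate $g_t$ below has coefficients of $\ell_1$ norm at most $L$. By flatness, the residual $r_t=f-g_t$ satisfies $|r_t|\le1+L$. A query to $r_t$ is simulated by one query to $f$.

In round $t\ge0$, apply Theorem 2 to $r_t/(1+L)$ with accuracy $\epsilon'/(1+L)$. This gives a word $\mathbf a$ whose correlation with $r_t$ is within $\epsilon'$ of the largest. Estimate $\langle\chi_{\mathbf a},r_t\rangle$ to within $\epsilon'$ from fresh uniform queries. Let $\phi$ be the phase of the estimate, and put $u_t=L\phi\chi_{\mathbf a}$. Then

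$$\operatorname{Re}\langle u_t,r_t\rangle\ge L\max_{\mathbf c}|\langle\chi_{\mathbf c},r_t\rangle|-3L\epsilon'\ge\operatorname{Re}\langle h,r_t\rangle-\epsilon/4 .$$

Set $g_{t+1}=(1-\mu_t)g_t+\mu_tu_t$, where $\mu_t=2/(t+2)$. Expanding the square gives

$$\|r_{t+1}\|^2\le\|r_t\|^2-2\mu_t\operatorname{Re}\langle h-g_t,r_t\rangle+\mu_t\epsilon/2+4\mu_t^2L^2 .$$

Also $2\operatorname{Re}\langle h-g_t,r_t\rangle\ge\|r_t\|^2-\|f-h\|^2$. Thus $\Delta_t=\|r_t\|^2-\|f-h\|^2-\epsilon/2$ satisfies

$$\Delta_{t+1}\le(1-\mu_t)\Delta_t+4\mu_t^2L^2 .$$

By induction, $\Delta_t\le16L^2/(t+2)$ for $t\ge1$. After $\lceil32L^2/\epsilon\rceil$ rounds, $\Delta_t\le\epsilon/2$, which is the required error bound. Each round adds one atom. We divide $\delta$ among the rounds and give each round its own queries, all drawn in advance. The costs follow from Theorem 2.

For the last assertion, fix any labeling. Its Fourier characters form an orthonormal basis and are atoms of $\mathcal A_q$ up to phase. The best $S$-term approximation of $f$ in this basis has coefficients of $\ell_1$ norm at most $\sqrt S\|f\|\le\sqrt S$. It is therefore included in the minimum. ∎

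### F. Proof of Theorem 4

Put $\theta=\gamma\epsilon/16$, so that $(1-\gamma)^{d/2}\le\theta$. We maintain a residual $r=\sum_{\mathbf a\in\mathcal S}c'_{\mathbf a}\chi_{\mathbf a}$ in which $|c'_{\mathbf a}|\le2\theta$ for the words already found and $c'_{\mathbf a}=c_{\mathbf a}$ for the others. In particular, $\|c'\|_1\le1$ and $|r|\le1$.

For any word $\mathbf c$, let $\mathbf a$ be a nearest member of $\mathcal S$ in Hamming distance. Every other member differs from $\mathbf c$ in at least $d/2$ positions. By (4),

$$\big|\langle\chi_{\mathbf c},r\rangle-c'_{\mathbf a}\langle\chi_{\mathbf c},\chi_{\mathbf a}\rangle\big|\le\theta.\tag{13}$$

Suppose some word remains to be found, and let $\mu=\max_{\mathbf a}|c'_{\mathbf a}|\ge\epsilon$. By (13), the magnitudes of the correlations with $r$ satisfy the following bounds:

- The largest is at least $\mu-\theta$.
- For a word outside $\mathcal S$, it is at most $(1-\gamma)\mu+\theta\le\mu-15\theta$.
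- For a word already found, it is at most $3\theta<\mu-2\theta$.

Theorem 2 with accuracy $\theta$ therefore returns a new member $\mathbf a$ of $\mathcal S$. Estimate $\langle\chi_{\mathbf a},r\rangle$ to within $\theta$. By (13), this estimates $c_{\mathbf a}$ to within $2\theta$. Subtracting the estimated term preserves the invariant. After $S\le1/\epsilon$ rounds, each with failure probability at most $\delta/S$, all words are found. ∎

### G. Proof of Proposition 3

Put $\rho=1-2/q$.

*Part 1.* Let $u[s]=(q\mathbf 1\{s=0\}-1)/\sqrt{q-1}$, which has mean zero and norm one. Let $f[\mathbf m]=n^{-1/2}\sum_iu[m_i]$ and $Mg=\langle f,g\rangle$, so that $\|M\|_{\rm HS}=1$. For $a\in\mathcal A_2$ we have $\langle a,u\rangle=(1-\mathbb Ea)/\sqrt{q-1}$. If $a$ is not constant, then $|\mathbb Ea|\le\rho$. A word with $k$ nonconstant factors thus has

$$|F[\mathbf a]|\le\frac{k\rho^{k-1}(1+\rho)}{\sqrt{n(q-1)}},$$

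with equality when all these factors equal $(1,-1,\dots,-1)$. The right side is maximized at $k=\lfloor q/2\rfloor$, where it is at least $\eta=(nq)^{-1/2}$. This gives $\binom n{\lfloor q/2\rfloor}=\Omega(\eta^{-(q-1)})$ exact $\eta$-peaks.

*Part 2.* We use the familiar connection between Max-Cut and bilinear optimization over signs [17]. Let $\Lambda$ be the Laplacian of a simple graph on $q$ vertices. Take $n=2$ and $f=\Lambda/q$, so that $F[a,a']=q^{-3}a^{\mathrm T}\Lambda a'$. Since $\Lambda$ is positive semidefinite, the maximum of $|a^{\mathrm T}\Lambda a'|$ is attained with $a=a'$, and it equals four times the maximum cut.

All coefficients are integer multiples of $q^{-3}$. Solving (2) with $\epsilon=q^{-3}/2$ therefore determines the size of the maximum cut. The assumed running time would be $2^{o(q)}$. The randomized exponential time hypothesis excludes this, by the sparsification lemma [18] and the standard linear-size reduction from 3-SAT to Max-Cut.

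*Part 3.* Take $\sigma=0$ and let $f$ be a uniformly random atom. Every other atom has correlation at most $\rho<1-\epsilon$ with $f$, so (2) requires identifying $f$. There are $2^{(q-1)n}$ possibilities, and each query returns one bit. ∎

### H. Proof of Theorem 5

Write a purification of $\varrho$ as a function $f[\mathbf m,y_0]$ of norm one, and treat the extra argument $y_0$ as part of every suffix. The assertions of Proposition 2 about peaks and lists hold with the same proof. The Gram matrices become

$$G_i[\mathbf a,\mathbf c]=\langle\chi_{\mathbf a},\varrho_i\chi_{\mathbf c}\rangle,$$

where $\varrho_i$ is the reduced state of the first $i$ qudits.

Let $V$ be a product unitary that maps $\chi_{\mathbf a}$ to $\chi_{\mathbf c}$, and let $R=I-2\chi_{\mathbf a}\chi_{\mathbf a}^*$. Then

$$G_i[\mathbf a,\mathbf c]=\tfrac12\operatorname{tr}(\varrho_iV)-\tfrac12\operatorname{tr}(\varrho_iVR).$$

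Both $V$ and $VR$ have controlled circuits of size $\mathrm{poly}(n,q)$. Hadamard tests therefore estimate an entry to within $\xi/4$, with failure probability $\delta'$, from $O(\xi^{-2}\log(1/\delta'))$ copies. We form $\hat G_i$ as in Appendix D and run Algorithm 1 with $\tau$ in place of $\epsilon$.

Let $\mathbf a$ maximize the fidelity $\|M_n\chi_{\mathbf a}\|^2$. Then $\|M_n\chi_{\mathbf a}\|\ge\sqrt\tau\ge\tau$. By Cauchy–Schwarz, $\mathbf a$ is an exact $\tau$-peak with witness $M_n\chi_{\mathbf a}/\|M_n\chi_{\mathbf a}\|$. It therefore belongs to $\mathcal L_n$, which has size $(D/\tau)^{O(D)}$. Finally, estimate the fidelity of each member of $\mathcal L_n$ to within $\epsilon/2$ and return the best. A union bound over all estimates gives the stated probability and cost. ∎
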